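# Global Solutions of High-dimensional Regression with Concave Sparsity-Yielding Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex regularizers are chosen for the quality of their global solutions. For Gaussian designs with sample size proportional to the dimension, exact results on these solutions have been confined to cases where the formula for convex regularizers stays valid. In this paper, we find the limiting optimal value for every concave sparsity-yielding regularizer, including SCAD, MCP, the log-sum penalty, $\ell_p$-norms and best subset selection. The formula is of Parisi type. It gives the smallest objective value at each level of estimation error, and so it locates the error of the global solutions and the exact sample threshold for robust noiseless recovery. We also give a necessary and sufficient condition for the convex formula to be correct. Regularizers with Lipschitz derivatives can satisfy it. The $\ell_p$-norms with $0\le p<1$ never do, and their global solutions are unstable in the presence of noise.

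## 1 INTRODUCTION

A sparse parameter can be estimated from fewer samples than it has coordinates. The usual estimator minimizes a squared loss plus a regularizer. Many regularizers in use are concave in the magnitudes, such as SCAD, the Minimax Concave Penalty (MCP), the Log-Sum Penalty (LSP) and $\ell_p$-norms. One reason is that convex regularizers can be provably suboptimal (Celentano and Montanari, 2022).

Pan and Zhang (2013) asked which regularizers do well in both inference and optimization, and proposed the *Lipschitz Sparsity-Yielding (LSY)* family. They bounded the error of global solutions under sparse eigenvalue conditions. They also showed that sparse stationary solutions are global when the Lipschitz constant is small. These are sufficient conditions. They leave open how good the global solutions really are, and where the resemblance to a convex problem ends.

For convex regularizers and Gaussian designs, exact answers are known (Donoho and Tanner, 2009; Bayati and Montanari, 2012; Thrampoulidis *et al.*, 2018). The same formula, called replica symmetric, has been applied heuristically to non-convex regularizers (Kabashima *et al.*, 2009; Rangan *et al.*, 2012; Sakata and Xu, 2018). Bereyhi *et al.* (2019) derived corrections with broken replica symmetry, also heuristically.

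The closest rigorous work is that of Vilucchio *et al.* (2025). They proved the replica symmetric formula under weak convexity and a "replicon" condition, by matching Gordon's lower bound with message passing. They left the remaining regime open. Other recent work treats trivial landscapes (Montanari and Saeed, 2026) and the output of message passing (Montanari and Zhou, 2026; Liu *et al.*, 2026). We know of no earlier result giving the optimal value of this problem when replica symmetry fails.

We make the following contributions:

- We compute the smallest objective value at every error level, for every concave regularizer (Section 3). No Lipschitz, zero gap or replica symmetry assumption is needed.
- We deduce the optimal value and the possible errors of global solutions. We also obtain the non-convex counterpart of the Donoho–Tanner threshold (Section 3).
- We determine exactly when the convex formula is correct, and show that stability of the global solution forces it. As a consequence, best subset selection is unstable (Section 4).

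The proof uses the interpolation of Guerra (2003), run one sample at a time as in Franz and Leone (2003). It also uses the cavity scheme of Aizenman *et al.* (2003), cavity computations of perceptron type (Talagrand, 2011), and ultrametricity (Panchenko, 2013). For non-convex spin glasses such tools give one bound and a critical point representation (Mourrat, 2021; Chen and Mourrat, 2025), and further convexity is needed to conclude (Chen *et al.*, 2025). Our key observation is that the squared loss supplies this convexity, whatever the regularizer. The cost of one more sample is a convex functional of the type of Crisanti and Sommers (1992), and this makes the two bounds meet. The martingale form of the formula follows Auffinger and Chen (2015) and Mourrat (2025).

## 2 CONCAVE PENALTY

**Definition 1 (Concave penalty)** *A basis function is a concave non-decreasing $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$. We write $R(u)=R(|u|)$ and $r(\theta)=\sum_{i=1}^nR(\theta_i)$.*

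An LSY penalty has, in addition, a derivative $R'$ with a Lipschitz constant $\nu_R$. Definition 1 also covers $\lambda u^p$ with $0<p<1$ and, for $p=0$, the best subset penalty $\lambda 1_{u\ne0}$. Every basis function is lower semicontinuous and satisfies

$$|R(u)-R(v)|\le R(u-v)\le R(1)(1+|u-v|).\tag{1}$$

We observe $y=X\theta^*+e$, with $X,\theta^*,e$ independent. The matrix $X\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1)$ entries. The $\theta_i^*$ are i.i.d. copies of $\Theta$ with $E\Theta^2<\infty$, and $e\sim N(0,m\sigma^2I)$ with $\sigma\ge0$. We let $m/n\to\delta\in(0,\infty)$ and study

$$\mathcal F(\theta)=\mathcal L(\theta)+r(\theta),\qquad \mathcal L(\theta)=\frac1{2m}\|y-X\theta\|_2^2.\tag{2}$$

The error of $\theta$ is $\operatorname{err}(\theta)=\|\theta-\theta^*\|_2^2/n$. We write "w.h.p." for "with probability tending to one".

Fix an error level $D>0$ and put $Q=\sigma^2+D/\delta$.

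**Definition 2 (Profile)** *A profile is a continuous non-decreasing $w:[0,Q]\to(0,1]$ such that $1/w$ is concave. The function $w\equiv0$ is also a profile.*

Let $W$ be a Brownian motion on $[0,Q]$, independent of $\Theta$. Let $\mathcal H$ be the space of square-integrable functions of $(\Theta,W)$. Each $x\in\mathcal H$ can be written uniquely as $x=x_0+\int_0^Q\phi_q\,dW_q$, with $x_0=E[x\mid\Theta]$ and $\phi$ adapted. The variable $x$ plays the role of one coordinate of $\theta-\theta^*$.

**Definition 3 (Value function)** *For $b\in\mathbb R$, a profile $w$ and $x\in\mathcal H$, let*

$$\begin{aligned}J(b,w;x)={}&ER(\Theta+x)+\frac b2(Ex^2-D)+\frac{w(0)}2(\delta\sigma^2+Ex_0^2)\\&+\frac12\int_0^Q\Big[w(q)\big(\delta-1+E(\phi_q-1)^2\big)-\delta w(q)^2\Big]dq.\end{aligned}\tag{3}$$

*Put $J(b,w)=\inf_{x\in\mathcal H}J(b,w;x)$ and*

$$V(D)=\sup_{b,w}J(b,w),\qquad V(0)=\delta\sigma^2/2+ER(\Theta).\tag{4}$$

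For a constant profile $w$, and $a=b+w$, this reduces to

$$J(b,w)=E\inf_{u\in\mathbb R}\Big\{R(\Theta+u)+\frac a2u^2-wW_Qu\Big\}-\frac{aD}2+\delta Q\Big(w-\frac{w^2}2\Big).\tag{5}$$

This is the familiar expression from Gordon's inequality. The whole effect of non-convexity is that the number $w$ may become a function. The optimization over that function is well behaved.

**Proposition 1** *The profiles form a convex set and $J(b,w)$ is concave. The supremum in Eqn. (4) is finite and attained, and the optimal profile is unique.*

## 3 INFERENCE

Our main result says that $nV(D)$ is the smallest value of $\mathcal F$ at error $D$.

**Theorem 1** *Let $R$ be any basis function, $D\ge0$ and $c>0$.*

1. *For some $\varepsilon>0$, w.h.p. every $\theta$ with $|\operatorname{err}(\theta)-D|\le\varepsilon$ has $\mathcal F(\theta)\ge n(V(D)-c)$.*
2. *For every $\varepsilon>0$, w.h.p. some $\theta$ with $|\operatorname{err}(\theta)-D|\le\varepsilon$ has $\mathcal F(\theta)\le n(V(D)+c)$.*

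To keep global solutions from escaping to infinity, we assume

$$\delta>1\quad\text{or}\quad \delta\sigma^2/2+ER(\Theta)<\delta\sup R.\tag{6}$$

This always holds for unbounded $R$, such as LSP and $\ell_p$ with $p>0$.

**Theorem 2** *Under Eqn. (6), $V$ has a non-empty compact set $\mathcal D$ of minimizers, and*

$$\frac1n\inf_\theta\mathcal F(\theta)\to\min_{D\ge0}V(D)\quad\text{in probability.}$$

*If $\mathcal F(\hat\theta)\le\inf\mathcal F+o(n)$ w.h.p., then the distance from $\operatorname{err}(\hat\theta)$ to $\mathcal D$ tends to zero in probability.*

When $\mathcal D$ is a single point, it is the limiting error of the estimator. In general, Theorem 1.2 shows that each point of $\mathcal D$ is the limiting error of some such $\hat\theta$.

Next we ask how many samples a regularizer needs. Let $\sigma=0$. We say that $r$ *recovers $\theta^*$ robustly* if for every $d>0$ there is $c>0$ such that, w.h.p., all $\theta$ satisfy

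$$\mathcal L(\theta)\le cn\ \text{ and }\ r(\theta)\le r(\theta^*)+cn\quad\Longrightarrow\quad\operatorname{err}(\theta)\le d.$$

Define $V_0(D)$ as in Eqn. (4), but delete the term $\delta w(q)^2$ and allow all positive multiples of profiles.

**Corollary 1** *Let $\sigma=0$ and assume Eqn. (6). Then $r$ recovers $\theta^*$ robustly if and only if $V_0(D)>ER(\Theta)$ for all $D>0$.*

Robust recovery is preserved when samples are added. In the range of Eqn. (6), Corollary 1 therefore identifies the sharp threshold in $\delta$ for each regularizer and each signal distribution.

## 4 OPTIMIZATION

### 4.1 Global Optimality

Let $\eta_t(v)$ minimize $tR(u)+(u-v)^2/2$. This *shrinkage function* is the basic step of proximal methods. It is non-decreasing, and it is unique outside a countable set of $v$.

The convex theory describes a coordinate of the solution as $\eta=\eta_t(\Theta+\tau Z)$, where $Z\sim N(0,1)$ is independent of $\Theta$ and $\tau,t>0$ solve

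$$\tau^2=\sigma^2+\frac{E(\eta-\Theta)^2}\delta,\qquad 1-\frac1t=\frac{E[Z\eta]}{\delta\tau}.\tag{7}$$

It predicts the error $D_\star=E(\eta-\Theta)^2$ and the value $V_\star=\delta\tau^2/(2t^2)+ER(\eta)$.

**Theorem 3** *For every solution of Eqn. (7), $V(D_\star)\ge V_\star$. Equality holds if and only if $\eta_t$ is locally absolutely continuous and*

$$E\,\eta_t'(\Theta+\tau Z)^2\le\delta.\tag{8}$$

Eqn. (8) is the replicon condition, which Vilucchio *et al.* (2025) assume with strict inequality. Theorems 1 and 3 show that, when it fails, *no vector at all* has the predicted error and the predicted value. Under Eqn. (6), the prediction is realized by an asymptotically global solution exactly when Eqn. (8) holds and $D_\star\in\mathcal D$.

For an LSY penalty with $t\nu_R<1$, we have $\eta_t'\le1/(1-t\nu_R)$. Hence Eqn. (8) holds if $P(\eta\ne0)\le\delta(1-t\nu_R)^2$. This is a trade-off between sparseness and the Lipschitz constant of the kind found by Pan and Zhang (2013). For $\ell_p$ with $0\le p<1$, the shrinkage function jumps, so the prediction always fails.

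### 4.2 Stability

**Definition 4** *The global solution is stable if for every $d>0$ there is $c>0$ such that, w.h.p., the set $\{\mathcal F\le\inf\mathcal F+cn\}$ has diameter at most $\sqrt{dn}$.*

Without stability, a nearly optimal objective value does not imply closeness to the global solution. An LSY problem with $\delta>1$ and $\nu_R<(1-\delta^{-1/2})^2$ is strongly convex w.h.p., and hence stable.

**Theorem 4** *Let $\sigma>0$ and assume Eqn. (6). Then $0\notin\mathcal D$, and:*

1. *If the global solution is stable, the optimal profile is constant at every $D\in\mathcal D$.*
2. *For the $\ell_p$ penalties with $0\le p<1$ and $\lambda>0$, the global solution is not stable.*

Theorem 4.2 holds however large $\delta$ is. It gives a rigorous form of the instability of subset selection described by Breiman (1996).

## 5 CONCLUSION

We have determined the limiting optimum of least squares with any concave sparsity-yielding regularizer, at every error level. The formula shows how many samples a regularizer needs and where it stops behaving like a convex one. Our results concern i.i.d. Gaussian designs. We have not shown that $\mathcal D$ is a single point, and we give no algorithm for the case of a non-constant profile.

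## 6 APPENDIX

Constants $C$ do not depend on $n$. Integrals without limits are over $[0,Q]$.

### 6.1 Proof of Proposition 1

We also prepare a discrete version of $J$. Let $\omega\in(0,1]$, and let $B=\infty$ or $B\in\omega\mathbb N$ with $B^2\ge D+1$. Put

$$\mathcal A=\omega\mathbb Z\cap[-B,B],\qquad R_\omega(u)=R\big((|u|-\omega)_+\big)=\min_{|v-u|\le\omega}R(v).$$

Define $J_{\omega,B}(b,w)$ like $J(b,w)$, with $R_\omega$ in place of $R$ and with $x$ taking values in $\mathcal A$. Call a profile *simple* if $1/w$ is piecewise linear and $w(Q)=1$. By Eqn. (3), profiles $\tilde w\ge w$ satisfy

$$J(b,\tilde w;x)\ge J(b,w;x)-(1+\delta)\|\tilde w-w\|_{L^1}.\tag{9}$$

**Lemma 1**

1. *Let $\omega_j\to0$, $B_j\to\infty$, and let $J_{\omega_j,B_j}(b_j,w_j)$ be bounded below. Along a subsequence, $b_j\to b$, $w_j$ tends to a profile $w$ pointwise on $[0,Q)$, and $\limsup J_{\omega_j,B_j}(b_j,w_j)\le J(b,w)$. The same holds with $J$ in place of $J_{\omega_j,B_j}$.*
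2. *For $c>0$ there is a simple profile $w$ with $\sup_bJ_{\omega,\infty}(b,w)\ge V(D)-c$ for all small $\omega$.*

**Proof.** Test the constants $x=0$ and $x=z$, where $z\in\mathcal A$ and $D+1\le z^2\le C$. This bounds both $J$ and $J_{\omega,B}$ by $C-|b|/C$. So $V(D)$ is finite and $b_j$ is bounded.

Concavity gives $w_j(q)\le w_j(0)/(1-q/Q)$. If $w_j(0)\to0$, then $w_j\to0$ on $[0,Q)$. Otherwise, a subsequence of $1/w_j$ is bounded, and equi-Lipschitz on each $[0,Q-\varepsilon]$. Extract a limit and extend it continuously to $Q$.

Given $x\in\mathcal H$, round it to the nearest point $x^j$ of the $j$-th set $\mathcal A$. Then $x^j\to x$ in $L^2$, so the corresponding $x_0$ and $\phi$ converge in $L^2$. Also $R_{\omega_j}(\Theta+x^j)\le R(\Theta+x)$ when $|x|\le B_j$, and the complementary event is negligible by Eqn. (1). Hence the upper limit is at most $J(b,w;x)$. Taking the infimum over $x$ proves part 1.

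For part 2, take a nearly optimal $(b,w)$. Let $1/\tilde w$ interpolate $\min\{1/w,\,1+K(Q-q)\}$ linearly on a fine grid, with $K$ large. Then $\tilde w$ is simple, $\tilde w\ge w$, and Eqn. (9) shows that $(b,\tilde w)$ is nearly optimal.

For $z\in\mathcal H$ with values in $\omega\mathbb Z$, there is $x\in\mathcal H$ with $|x-z|\le\omega$ and $R(\Theta+x)=R_\omega(\Theta+z)$. The other terms of Eqn. (3) form a continuous quadratic polynomial on $\mathcal H$, so they differ by at most $C\omega(1+Ez^2)$. Thus $J_{\omega,\infty}(b+2C\omega,\tilde w)\ge J(b,\tilde w)-C(1+D)\omega$. □

A weighted harmonic mean of positive concave functions is concave, so the profiles form a convex set. Eqn. (3) is affine in $(b,w)$ apart from $-\frac\delta2\int w^2$. This gives concavity and the uniqueness of $w$. Lemma 1.1 gives attainment. □

### 6.2 Proof of Theorem 1

Fix $D>0$, $\omega$, and an inverse temperature $\beta>0$. Let $g_1,g_2,\dots$ be independent centered Gaussian processes on $\mathbb R^n$, called *rows*, with covariance

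$$T(x,x')=\sigma^2+\frac{x\cdot x'}{\delta n}.$$

With $N\sim\mathrm{Poisson}(\delta n)$, put

$$H(x)=\frac12\sum_{j\le N}g_j(x)^2+\sum_{i\le n}R_\omega(\theta_i^*+x_i),\qquad Z_n(\varepsilon)=\sum_{x\in\Sigma_\varepsilon}e^{-\beta H(x)},$$

where $\Sigma_\varepsilon=\{x\in(\omega\mathbb Z)^n:|\|x\|_2^2/n-D|\le\varepsilon\}$. For $\varepsilon\le1$, this set has at most $e^{C_\omega n}$ points.

Brackets $\langle\cdot\rangle$ denote averages over independent samples $x^1,x^2,\dots$ from the Gibbs measure under discussion. We write $T_{ll'}=T(x^l,x^{l'})$.

For a probability measure $\mu$ on $[0,Q]$, define

$$\frac1{w_\mu(q)}=1+\beta\int_q^Q\mu([0,u])\,du,\qquad p_\mu(q)=\int_0^qw_\mu(u)^2du.\tag{10}$$

Both functions converge uniformly when $\mu$ converges weakly. Let $\mathcal M$ be the weakly dense set of finitely supported $\mu$ with an atom at $Q$. For large $\beta$, a given simple profile equals $w_\mu$ for some $\mu\in\mathcal M$.

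We use two known facts (Panchenko, 2013, Chapters 2–4).

**Fact A (Ruelle cascades).** Let $\mu\in\mathcal M$. List $0$ and the atoms as $0=q_0<\dots<q_k=Q$, and put $\zeta_j=\beta\mu([0,q_{j-1}])$. The cascade consists of random probability weights $v_\alpha$ on the leaves of a tree, with an overlap $q(\alpha,\alpha')$ such that $q(\alpha,\alpha)=Q$.

Let $p$ be non-decreasing with $p(0)=0$. Let $h(\alpha)$ be a vector of independent Gaussian fields with covariance $p(q(\alpha,\alpha'))$, each a sum of $k$ increments along the path to $\alpha$. Different coordinates may use different $p$. Starting from $f_k=f$, set

$$f_{j-1}(u)=\zeta_j^{-1}\log E\exp\Big(\zeta_jf_j\big(u+\sqrt{p(q_j)-p(q_{j-1})}\,Z\big)\Big),$$

with a plain expectation if $\zeta_j=0$. For $-C(1+|u|^2)\le f(u)\le C(1+|u|)$, the following hold.

- We have $\Phi[f]:=\beta^{-1}E\log\sum_\alpha v_\alpha e^{\beta f(h(\alpha))}=f_0(0)$. In particular, $\Phi$ is additive over independent fields.
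- Given the increment shared by all leaves, the variance of this logarithm is bounded in terms of $\mu$ only.
- Sample two leaves from the weights tilted by $e^{\beta f}$, and average over all randomness. Their overlap has law $\mu$. Given overlap $q_j$, the two paths of partial sums are Markov chains whose $i$-th Gaussian step is reweighted by $e^{\zeta_i(f_i-f_{i-1})}$. They share $j$ steps and then evolve independently.

**Fact B (Ultrametricity and positivity).** Let $(T_{ll'})$ be a random positive semidefinite array with diagonal $Q$, invariant in law under finite permutations of the indices. Suppose it satisfies the Ghirlanda–Guerra identities

$$kE[f\psi(T_{1,k+1})]=Ef\,E\psi(T_{12})+\sum_{l=2}^kE[f\psi(T_{1l})]\tag{11}$$

for all $k\ge2$ and all continuous $\psi$ and $f=f((T_{ll'})_{l,l'\le k})$. Then the law $\mu$ of $T_{12}$ lives on $[0,Q]$ and determines the law of the array. If $\mu_j\in\mathcal M$ tend to $\mu$, the overlap arrays of their cascades converge in law to $T$.

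We first prove three auxiliary lemmas. The first two are standard, and we indicate why they hold in our setting.

Each Gibbs measure below lives on a set where $T(x,x)\le C$. It is built from a Poisson number of rows with mean at most $\delta n$, the signal, Gaussian fields of variance $O(n)$, and possibly a cascade. We add to its exponent the perturbation

$$\Pi(x)=n^{1/3}\sum_{k\ge1}2^{-k}u_k\pi_k(x).$$

The $\pi_k$ are independent centered Gaussian processes with covariance $\rho^k$, where $\rho$ is the kernel $1+T$ normalized to have unit diagonal. The parameters $u=(u_0,u_1,\dots)$ are i.i.d. uniform on $[1,2]$, and $E$ does not average over them. Adding $\Pi$ changes the mean log partition function by $O(n^{2/3})$.

**Lemma 2** *The log partition functions have variance $O(n)$, with or without $\Pi$. Suppose $T_{11}\to Q$ in probability. Then there are sets $\mathcal U_n$ with $P(u\in\mathcal U_n)\to1$ such that, for parameters chosen in $\mathcal U_n$:*

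1. *every subsequential limit of $(T_{ll'})$ satisfies Eqn. (11);*
2. *if the exponent contains a term $u_0Y(x)$ with $|Y|\le Cn$, then $E\langle|Y-E\langle Y\rangle|\rangle=o(n^{4/5})$.*

**Proof.** A new row changes the log partition function by at most $\beta\langle g^2\rangle/2$. Resampling $\theta_i^*$ as $\theta_i'$ changes it by at most $\beta R(\theta_i^*-\theta_i')$. Both are bounded in $L^2$. Fact A, the Poisson and Gaussian Poincaré inequalities, and the Efron–Stein inequality give the variance bound.

Let $\varphi(v)$ be the log partition function as a function of the coefficient $v\in[0,3]$ of a term $vY$. Suppose $|E\varphi'|\le L$ with $L\ge\sqrt n$. Then $\int_1^2E\varphi''\le2L$, which controls the Gibbs variance of $Y$. Convexity gives $\int_1^2E|\varphi'-E\varphi'|\le C(Ls+\sqrt n/s)$ for $0<s\le1$. Hence

$$\int_1^2E\langle|Y-E\langle Y\rangle|\rangle\,dv\le C\sqrt L\,n^{1/4}.$$

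For part 2, $L=Cn$ and the bound is $O(n^{3/4})$. For $Y=n^{1/3}2^{-k}\pi_k$, we have $L=Cn^{2/3}$ and the bound is $o(n^{2/3})$. Gaussian integration by parts in $E\langle fY(x^1)\rangle$ then gives Eqn. (11) asymptotically for the kernel $\rho$ and monomials, on average over $u$. Markov's inequality and a diagonal argument give $\mathcal U_n$. In the limit, $\rho$ is an affine function of $T$. □

**Lemma 3**

1. *Let $U_n$ be random functions with $E\langle(U_n)_-^2\rangle\le C$, and let $(U_n(x^l))_{l\ge1}$ converge in law. There is $\Lambda$, depending only on the limit law, with $\liminf E\log\langle e^{U_n}\rangle\ge\Lambda$. If also $E\langle e^{2U_n}\rangle\le C$, the limit equals $\Lambda$.*
2. *Let $g$ consist of one or two new rows, and let $\langle\cdot\rangle_+$ be the measure tilted by $e^{-\beta|g|^2/2}$. For continuous $f$ of polynomial growth, $E\langle f(T_{12},g(x^1),g(x^2))\rangle_+$ is continuous in the law of the bounded array $T$.*

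**Proof.** For part 1, convergence of exchangeable sequences implies that the random law $\nu_n$ of $U_n$ under $\langle\cdot\rangle$ converges in distribution, say to $\nu$. Put $\Lambda=E\log\int e^u\,d\nu(u)$. The functional inside is lower semicontinuous, and at $\nu_n$ it is at least $-\langle(U_n)_-\rangle$. Fatou's lemma gives the lower bound. The exponential moment allows truncation of $e^u$ and gives the limit.

For part 2, the tilt is decreasing in $|g|$, so $\langle|g|^k\rangle_+\le\langle|g|^k\rangle$. We may therefore assume $f$ bounded. The normalizer lies in $[e^{-\beta\langle|g|^2\rangle/2},1]$, so it can be truncated away from zero with a uniformly small error. Approximate its truncated inverse square by a polynomial. What remains is the mean of a continuous function of finitely many $T_{ll'}$. □

Put $\Gamma(w)=\frac\delta2\big[\sigma^2w(0)+\int(w-w^2)\big]$.

**Lemma 4** *Let $\mu\in\mathcal M$, $w=w_\mu$ and $p=p_\mu$. On the cascade, let $g$ have covariance $q(\alpha,\alpha')$ and let $h$ have covariance $p(q(\alpha,\alpha'))$.*

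1. *$\Phi[-g^2/2]=-\frac12\int w$. After tilting by one or two independent such rows, and given the overlap $q$, the rows are independent and $g(\alpha^1)g(\alpha^2)$ has mean $p(q)$. For a single leaf, $g(\alpha)^2$ has mean $p(Q)$.*
2. *$\Phi[ch]=c^2(1-w(0))/2$ for $c\in\mathbb R$.*
3. *For $B<\infty$ and $f_b(h)=\max_{z\in\mathcal A}\{zh-\frac{1+b}2z^2-R_\omega(\Theta+z)\}$,*
$$E\,\Phi[f_b(h)]+bD/2-\Gamma(w)=-J_{\omega,B}(b,w).\tag{12}$$

**Proof.** Write $w_j=w(q_j)$, so that $1/w_{j-1}=1/w_j+\zeta_j(q_j-q_{j-1})$. A Gaussian integral shows that the recursion maps $-w_ju^2/2$ to $-w_{j-1}u^2/2-\frac12\int_{q_{j-1}}^{q_j}w$. Let $G_j$ be the partial sums of $g$ in the reweighted chain. The same integral shows that $w_jG_j$ is a martingale with increment variance

$$w_jw_{j-1}(q_j-q_{j-1})=p(q_j)-p(q_{j-1}).$$

Since $w(Q)=1$, part 1 follows. Part 2 follows from $dw=\zeta_j\,dp$ on $(q_{j-1},q_j)$.

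For part 3, the recursion solves $\partial_q\Psi+\frac12w^2(\Psi''+\zeta_j\Psi'^2)=0$ on each interval, with Lipschitz terminal value $f_b$. Itô's formula gives, as in Auffinger and Chen (2015),

$$E\,\Phi[f_b(h)]=\sup_vE\Big[f_b\Big(\int w\,dW+\int v_q\,dw\Big)-\frac12\int v_q^2\,dw\Big],$$

where $v$ is bounded and adapted. Write the maximum in $f_b$ as a supremum over $\mathcal A$-valued $x\in\mathcal H$. For fixed $x$, the best $v_q$ is $x_q=x_0+\int_0^q\phi\,dW$. Now use $E[x\int w\,dW]=\int wE\phi_q\,dq$ and

$$\int Ex_q^2\,dw=Ex^2-w(0)Ex_0^2-\int wE\phi_q^2\,dq.$$

This gives Eqn. (12). □

The next two lemmas are the matching bounds.

**Lemma 5** *For $b\in\mathbb R$ and $\mu_0\in\mathcal M$,*

$$\lim_{\varepsilon\to0}\limsup_n\frac{E\log Z_n(\varepsilon)}{\beta n}\le-J_{\omega,\infty}(b,w_{\mu_0})+\frac{C_\omega}\beta.$$

**Proof.** By a diagonal argument, it suffices to treat any sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$. Write $w=w_{\mu_0}$ and $p=p_{\mu_0}$. On the cascade of $\mu_0$, take $h(\alpha)\in\mathbb R^n$ with independent coordinates of covariance $p(q(\alpha,\alpha'))$. Let $H_s$ be $H$ with $\mathrm{Poisson}(s\delta n)$ rows, and put

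$$\varphi(s)=\frac1{\beta n}E\log\sum_\alpha\sum_{x\in\Sigma_{\varepsilon_n}}v_\alpha\exp\Big(-\beta H_s(x)+\beta\sqrt{1-s}\,h(\alpha)\cdot x+\Pi(x)\Big).$$

Write $q_{12}=q(\alpha^1,\alpha^2)$ and $F(q)=p(q)(q-\sigma^2)$. Differentiating the Poisson weights and integrating by parts gives

$$\frac{\varphi'(s)}\delta=\frac1\beta E\log\langle e^{-\beta g^2/2}\rangle-\frac\beta2F(Q)+\frac\beta2E\langle p(q_{12})(T_{12}-\sigma^2)\rangle+o(1),\tag{13}$$

where $g$ is a new row. This is bounded uniformly in $n$, $s$ and $u$.

Fix $s$, take $u\in\mathcal U_n$, and pass to a subsequence on which $T$ converges. Let $\mu$ be the limit law of $T_{12}$. By Fact B and Lemmas 2–4, the first term of Eqn. (13) tends to $-\frac12\int w_\mu$.

Extend $p$ by constants outside $[0,Q]$ and let $\xi(q)=\int_0^qp$. Since $\xi$ is convex,

$$p(q_{12})(T_{12}-\sigma^2)\le F(q_{12})+\xi(T_{12})-\xi(q_{12}).\tag{14}$$

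By Fact A, $q_{12}$ has law $\mu_0$. Next, convexity of $v\mapsto1/v$ gives $w_\mu\ge w-w^2(1/w_\mu-1/w)$. Eqn. (10) and Fubini's theorem give $\int w^2(1/w_\mu-1)=\beta(\xi(Q)-\int\xi\,d\mu)$, and likewise for $\mu_0$. Therefore

$$-\int w_\mu\le-\int w-\beta\int\xi\,d(\mu-\mu_0).\tag{15}$$

When Eqns. (14) and (15) are inserted in Eqn. (13), the unknown measure $\mu$ cancels:

$$\limsup_n\varphi'(s)\le-\frac\delta2\int w-\frac{\beta\delta}2\Big(F(Q)-\int F\,d\mu_0\Big).$$

Integration by parts yields

$$\beta\Big(F(Q)-\int F\,d\mu_0\Big)=-\int p\,d(1/w)+\int(q-\sigma^2)\,dw=Q-\sigma^2+\sigma^2w(0)-p(Q).$$

Hence $\limsup_n\varphi'(s)\le-D/2-\Gamma(w)$.

At $s=0$, bound the sum over $x$ by $e^{C_\omega n}$ times its largest term. Add $\frac{1+b}2(nD-\|x\|_2^2)=o(n)$ and maximize each coordinate over $\mathcal A$, with a finite $B\ge\sqrt{n(D+1)}$. By additivity, Eqn. (12) and $J_{\omega,B}\ge J_{\omega,\infty}$,

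$$\varphi(0)\le C_\omega/\beta+D/2+\Gamma(w)-J_{\omega,\infty}(b,w)+o(1).$$

Average over $u$ and integrate over $s$, using Fatou's lemma. Since $\varphi(1)=(\beta n)^{-1}E\log Z_n(\varepsilon_n)+o(1)$, the lemma follows. □

**Lemma 6** *For $\varepsilon>0$ and $B<\infty$,*

$$\liminf_n\frac{E\log Z_n(\varepsilon)}{\beta n}\ge-\sup_{b\in\mathbb R,\ \mu\in\mathcal M}J_{\omega,B}(b,w_\mu).$$

**Proof.** *Step 1: a soft constraint.* Let $Y(x)=\|x\|_2^2-nD$ and

$$\tilde Z_n=\sum_{x\in\mathcal A^n}\exp\big(-\beta H(x)-n^{-4/5}Y^2+u_0Y+\Pi(x)\big).$$

The two terms in $Y$ add up to at most $n^{4/5}$. For $|Y|\ge\varepsilon n$ and large $n$, they add up to at most $-\varepsilon^2n^{6/5}/2$. Some fixed $x\in\{0,B\}^n$ has $|Y|\le B^2$ and $EH(x)^2\le Cn^2$. Also $E\max_x|\Pi(x)|=O(n^{5/6})$. Uniformly in $u$, it follows that $T_{11}\to Q$ and $E\log\tilde Z_n\le E\log Z_n(\varepsilon)+o(n)$.

By telescoping, it suffices to bound from below the $u$-average of $A_n=E\log\tilde Z_{n+1}-E\log\tilde Z_n$.

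*Step 2: adding a coordinate.* Put $\gamma=n/(n+1)$. The rows in dimension $n+1$ can be realized as

$$g_j^+(x,z)=\sqrt\gamma\,g_j(x)-\Delta_j(z),\qquad\Delta_j(z)=\frac{z\,G_j+\sqrt\delta\,\sigma G_j'}{\sqrt{\delta(n+1)}},$$

with independent standard Gaussians $G_j,G_j'$. Let $h(x)=(\delta n)^{-1/2}\sum_{j\le N}G_jg_j(x)$, and define $h'$ from $G_j'$ in the same way. Given the rows, these are independent Gaussian fields with covariance

$$S(x,x')=\frac1{\delta n}\sum_{j\le N}g_j(x)g_j(x').$$

Expanding the square,

$$\frac12\sum_{j\le N}(g_j^+)^2=\frac12\sum_{j\le N}g_j^2-\gamma\Big(\frac\delta2S(x,x)+zh+\sqrt\delta\sigma h'\Big)+\frac{z^2+\delta\sigma^2}2+o(1).$$

The error does not depend on $x$, and its maximum over $z$ tends to zero in $L^1$. There are three further changes.

- There are $N'\sim\mathrm{Poisson}(\delta)$ extra rows. For these, use $(g_j^+)^2\le(1+n^{-1/2})g_j^2+(1+n^{1/2})\Delta_j^2$. The last term is $o(1)$ in $L^1$.
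- The covariances of the perturbations in dimensions $n$ and $n+1$ differ by $O(n^{-1/3})$. By Gaussian interpolation, exchanging them costs $o(1)$.
- The terms in $Y$ change by at least $-\frac\beta2b_n(x)(z^2-D)-o(1)$, where $\frac\beta2b_n(x)=2n^{-4/5}Y(x)-u_0$.

Keeping only the best $z$, we get $A_n\ge E\log\langle e^{\beta U_n}\rangle-o(1)$ uniformly in $u$, where

$$\begin{aligned}U_n(x)={}&f_{b_n(x)}(\gamma h(x))+\frac{b_n(x)D}2+\gamma\Big(\frac\delta2S(x,x)+\sqrt\delta\sigma h'(x)\Big)\\&-\frac{\delta\sigma^2}2-\frac{1+n^{-1/2}}2\sum_{N<j\le N+N'}g_j(x)^2.\end{aligned}\tag{16}$$

The Mecke formula for the Poisson process of rows gives $E\langle S(x,x)\rangle=E\langle g^2\rangle_+\le C$. Choose $z=0$ or $z=B$ according to the sign of $b_n(x)$. This shows that $E\langle(U_n)_-^2\rangle\le C$ and, by Jensen's inequality, that

$$A_n\ge E\langle|b_n|\rangle/C-C.$$

So $A_n$ is uniformly bounded below, and it suffices to consider $u\in\mathcal U_n$. We may also assume that $E\langle b_n\rangle$ is bounded, since $A_n\to\infty$ on any subsequence where it diverges. By Lemma 2, along a subsequence $b_n(x)$ tends in probability to a constant $b$, and $T$ converges to an array satisfying Eqn. (11). Let $\mu$ be the limit law of $T_{12}$, and let $p=p_\mu$.

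*Step 3: the covariance $S$.* By the Mecke formula, with new rows $g,g'$,

$$E\langle S_{12}\,p(T_{12})\rangle=E\langle g(x^1)g(x^2)p(T_{12})\rangle_+,$$

$$E\langle S_{12}^2\rangle=E\langle g(x^1)g(x^2)g'(x^1)g'(x^2)\rangle_++O(1/n).$$

Take $\mu_j\in\mathcal M$ tending to $\mu$. By Fact B and Lemma 3.2, both limits can be computed on the cascades of $\mu_j$. By Lemma 4.1, both equal $\int p^2d\mu$. This is also the limit of $E\langle p(T_{12})^2\rangle$. Hence $S_{12}-p(T_{12})\to0$ in $L^2$. The same computation with one sample gives $S_{11}\to p(Q)$.

*Step 4: the limit.* The arrays $(T,S)$ converge in law to $(T,p(T))$, so $(U_n(x^l))_l$ converges in law. The same limit arises from the cascades of $\mu_j$ and the functions

$$f_b(h)+\frac{bD}2+\frac\delta2p_{\mu_j}(Q)+\sqrt\delta\sigma h'-\frac{\delta\sigma^2}2-\frac12\sum_{i\le N'}g_i^2,$$

with independent fields as in Lemma 4. These functions have bounded exponential moments. With $w=w_{\mu_j}$, Lemma 4 evaluates their mean $\Phi$ as

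$$E\Phi[f_b(h)]+\frac{bD}2+\frac\delta2\int w^2-\frac{\delta\sigma^2}2w(0)-\frac\delta2\int w=-J_{\omega,B}(b,w).$$

Lemma 3.1 now gives $\liminf A_n/\beta\ge-\lim_jJ_{\omega,B}(b,w_{\mu_j})$. □

Next, we turn to the theorem. Let $D>0$, and take $g_j(x)=e_j/\sqrt m-X_j\cdot x/\sqrt{\delta n}$ for $j\le m$, where $X_j$ is the $j$-th row of $X$.

A new row raises $\min_{\Sigma_\varepsilon}H$ by a non-negative amount with bounded mean, as one sees by keeping the old minimizer. So replacing $N$ by $m$ changes this minimum by $o(n)$ in $L^1$. Since $\|X\|\le C\sqrt n$ and $\|e\|_2\le Cn$ w.h.p., we have

$$\Big|\mathcal L(\theta^*+x')-\frac12\sum_{j\le m}g_j(x)^2\Big|\le C\omega n\quad\text{for }x\in\Sigma_1,\ \|x-x'\|_\infty\le\omega,\tag{17}$$

with $C$ independent of $\omega$ and $\beta$. Moreover, $\log Z_n(\varepsilon)$ concentrates by Lemma 2, and

$$0\le\min_{\Sigma_\varepsilon}H+\beta^{-1}\log Z_n(\varepsilon)\le C_\omega n/\beta.\tag{18}$$

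*Part 1.* Let $x'=\theta-\theta^*$ with $|\operatorname{err}(\theta)-D|\le\varepsilon/2$. Round the magnitudes of $x'$ down to $\omega\mathbb Z$, and then switch them to upward rounding one at a time. Each switch changes the squared norm by $O(\sqrt n)$, so some rounding $x$ lies in $\Sigma_\varepsilon$. It satisfies $R_\omega(\theta_i^*+x_i)\le R(\theta_i)$. Choose $w,\omega,b$ by Lemma 1.2, then $\beta$ large, then $\varepsilon$ small. Lemma 5 and Eqns. (17)–(18) give the claim.

*Part 2.* By Lemma 1.1, $\sup J_{\omega,B}\le V(D)+c/2$ for small $\omega$ and large $B$. For large $\beta$, Lemma 6 and Eqn. (18) give w.h.p. a point $x\in\Sigma_{\varepsilon/2}$ whose energy with $m$ rows is at most $n(V(D)+3c/4)$. Move each coordinate of $\theta^*+x$ toward zero by $\omega$, stopping at zero. The resulting $\theta$ has $R(\theta_i)=R_\omega(\theta_i^*+x_i)$. For small $\omega$, Eqn. (17) gives the claim.

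Finally, let $D=0$. Part 2 holds with $\theta=\theta^*$. If $\operatorname{err}(\theta)\le\varepsilon$, then w.h.p. $\mathcal L(\theta)\ge\mathcal L(\theta^*)-C\sqrt\varepsilon\,n$, and

$$r(\theta)\ge\sum_i\inf_u\{R(\theta_i^*+u)+Ku^2\}-K\varepsilon n.$$

As $K\to\infty$, the infimum increases to $R(\theta_i^*)$ by lower semicontinuity. Take $K$ large and then $\varepsilon$ small. □

### 6.3 Proofs of Theorem 2 and Corollary 1

We claim that for some $c_0,K_0>0$, w.h.p.,

$$\mathcal F(\theta)\le n(V(0)+c_0)\quad\Longrightarrow\quad\operatorname{err}(\theta)\le K_0.\tag{19}$$

For $\delta>1$, this follows from the smallest singular value of $X$. Otherwise, choose $c_0$ and $u$ with $\delta':=(V(0)+c_0)/R(u)<\delta$. At most $k=\lfloor\delta'n\rfloor$ coordinates of $\theta$ exceed $u$ in magnitude.

The $k$-sparse unit vectors have an $\varepsilon$-net of size $2^n(3/\varepsilon)^k$. A fixed unit vector $v$ has $\|Xv\|_2\le C\varepsilon\sqrt m$ with probability at most $(C'\varepsilon)^m$. For small $\varepsilon$, a union bound shows that the minimum sparse eigenvalue of order $k$ is bounded away from zero w.h.p. The small coordinates of $\theta$ have norm $O(\sqrt n)$, and $\|X\theta\|_2=O(n)$. Hence the large coordinates also have norm $O(\sqrt n)$, which proves Eqn. (19).

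The two parts of Theorem 1 imply that $V$ is lower semicontinuous. With Eqn. (19), they give $V(D)\ge V(0)+c_0$ for $D>K_0$. So $\mathcal D$ is non-empty and compact. Theorem 1.2 gives the upper bound on $\inf\mathcal F$. For the lower bound, cover $[0,K_0]$ by finitely many intervals from Theorem 1.1. The same covering, with a neighborhood of $\mathcal D$ removed, gives the statement on errors. This proves Theorem 2.

For Corollary 1, apply Theorem 1 to $R/K$ and multiply by $K$. The value function $V^K$ of $K\mathcal L+r$ is given by Eqn. (4), with $w$ ranging over $K$ times the profiles and $\delta w^2$ replaced by $\delta w^2/K$. Hence $V^K\uparrow V_0$ as $K\to\infty$.

Suppose $V_0>ER(\Theta)$ on $(0,\infty)$. Each $D\in[d,K_0]$ has some $K$ with $V^K(D)>ER(\Theta)$. For small $c$, Theorem 1.1 excludes errors near $D$ among vectors with $\mathcal L\le cn$ and $r\le r(\theta^*)+cn$. Compactness and Eqn. (19) give robust recovery.

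Conversely, suppose $V_0(D)\le ER(\Theta)$ for some $D>0$. For any $c$ and $K$, Theorem 1.2 gives $\theta$ with error above $D/2$ and $K\mathcal L+r\le n(ER(\Theta)+c/2)$. For large $K$, this violates robust recovery with $d=D/2$. □

### 6.4 Proof of Theorem 3

We prove a slightly more general statement.

**Lemma 7** *Let $a>0$ and $\bar w\in(0,1)$. Let $x^*$ minimize $f(u)=R(\Theta+u)+au^2/2-\bar wW_Qu$ pointwise. Suppose*

$$E(x^*)^2=D,\qquad E[x^*W_Q]=\delta Q(1-\bar w).\tag{20}$$

*Then $\bar V:=J(a-\bar w,\bar w)=ER(\Theta+x^*)+\delta Q\bar w^2/2$. Moreover, $V(D)=\bar V$ if and only if $x^*$ is locally absolutely continuous in $W_Q$ and $E(\partial x^*/\partial W_Q)^2\le\delta$.*

**Proof.** The value $\bar V$ follows from Eqn. (5). Expand $x^*=\sum_jc_j(\Theta)\mathrm{He}_j(W_Q/\sqrt Q)$ in orthonormal Hermite polynomials. Its integrand $\phi^*$ satisfies

$$E\phi_q^*=\delta(1-\bar w),\qquad k(q):=E(\phi_q^*)^2=\sum_{j\ge1}jEc_j^2\,\frac{q^{j-1}}{Q^j}.$$

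Thus $k$ increases to $E(\partial x^*/\partial W_Q)^2$, and this limit is infinite if absolute continuity fails. Also $\delta\sigma^2+E(x_0^*)^2=\int(\delta-k)$. Substituting in Eqn. (3) gives, for all $b$ and $w$,

$$J(b,w;x^*)=\bar V+\frac12\int\big(w-w(0)\big)(k-\delta)-\frac\delta2\int(w-\bar w)^2.\tag{21}$$

If $k\le\delta$, the right side is at most $\bar V$, so $V(D)=\bar V$.

Otherwise, $k>\delta$ on some interval $(q_0,Q)$. Put $b=a-\bar w$ and $1/w_s(q)=1/\bar w-s(q-q_0)_+$. This is a profile for small $s>0$. Choose $x^s$ with $J(b,w_s;x^s)\le J(b,w_s)+s^2$.

By Eqns. (9) and (21), $Ef(x^s)\to Ef(x^*)$ as $s\to0$. The function $f$ is lower semicontinuous, has an almost surely unique minimizer, and satisfies $f(u)\ge au^2/4-W_Q^2/a$. Hence $x^s\to x^*$ in probability, with uniformly integrable squares, and so in $L^2$. Since $(w_s-\bar w)/s$ converges uniformly,

$$J(b,w_s)-\bar V\ge J(b,w_s;x^s)-J(b,\bar w;x^s)-s^2=\frac{s\bar w^2}2\int(q-q_0)_+(k-\delta)\,dq+o(s).$$

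This is positive for small $s$. □

For Theorem 3, take $Q=\tau^2$, $W_Q=\tau Z$ and $a=\bar w=1/t$. Then $x^*=\eta-\Theta$, and Eqn. (20) is Eqn. (7). We have $\bar w<1$ because $\eta_t$ is non-decreasing and non-const, so that $E[Z\eta]>0$. □

### 6.5 Proof of Theorem 4

Add $1$ to each $\theta_i^*$ with $(X^Te/m)_i>K$. Since $\sigma>0$, these indices form a positive fraction w.h.p. For large $K$, the objective drops by at least $K-\|X\|^2/(2m)-R(1)\ge1$ per index. Hence $\min V<V(0)$ and $0\notin\mathcal D$.

*Part 1.* Let $D\in\mathcal D$ and $d\in(0,1)$, and take $c$ from Definition 4. Choose $\omega\le d$ small and $B\ge1/d$ large, so that $\sup J_{\omega,B}\le V(D)+c/4$ and the bound in Eqn. (17) is at most $cn/4$. Then take $\beta$ large, with $C_\omega/\beta\le d$.

The proof of Lemma 6 bounds the $u$-average of $E\log\tilde Z_n$ below by $-\beta n(V(D)+c/4)-o(n)$. The dependence on $u$ is $o(n)$, because $E\langle|Y|\rangle=o(n)$ uniformly. By Lemma 2, the same bound holds w.h.p. for $\log\tilde Z_n$, uniformly in $u$.

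A Gibbs sample has weight at least $e^{-n}|\mathcal A|^{-n}\tilde Z_n$ with probability at least $1-e^{-n}$. For large $\beta$, it therefore has $H(x)\le n(V(D)+c/2)$ w.h.p. Any rows with $N<j\le m$ are independent of the sample and contribute $o(n)$. By Eqn. (17) and Theorem 2, $\theta^*+x$ is then within $\omega\sqrt n$ of $\{\mathcal F\le\inf\mathcal F+cn\}$.

By stability, two samples satisfy $\|x^1-x^2\|_2^2\le9dn$ w.h.p. Thus every limit measure $\mu$ in Lemma 6 is supported in $[Q-5d/\delta,Q]$, and the $\mu_j$ can be chosen there too. Their profiles are constant on $[0,Q-5d/\delta]$. Lemma 6 therefore holds with the supremum restricted to such profiles. With Eqns. (17)–(18) and Theorem 2, it gives

$$V(D)\le\sup\big\{J_{\omega,B}(b,w):w\text{ is constant on }[0,Q-5d/\delta]\big\}+Cd.$$

Let $d\to0$. Lemma 1.1 produces a constant profile that attains $V(D)$.

*Part 2.* Suppose the global solution is stable. Let $D\in\mathcal D$, and let $(b,\bar w)$ be optimal with $\bar w$ constant.

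Case 1: $\bar w>0$. Finiteness of Eqn. (5) forces $a=b+\bar w>0$. Eqn. (5) is then differentiable in $(a,\bar w)$, since its minimizer $x^*$ is almost surely unique. Optimality gives $E(x^*)^2=D$ and $E[x^*W_Q]\le\delta Q(1-\bar w)$, with equality if $\bar w<1$.

As $x^*$ is non-decreasing and non-constant in $W_Q$, we have $E[x^*W_Q]>0$. Hence $\bar w<1$ and Eqn. (20) holds. But $x^*=\eta_{1/a}(\Theta+\bar wW_Q/a)-\Theta$ has a jump. This contradicts Lemma 7.

Case 2: $\bar w=0$. Finiteness forces $b\ge0$. By Theorem 1.2, there are vectors $\theta$ with $\operatorname{err}(\theta)\to D$ and $\mathcal F(\theta)/n\to V(D)$ in probability. Put $F_i(u)=R(u)+b(u-\theta_i^*)^2/2$. Eqn. (5) and the law of large numbers give

$$\mathcal L(\theta)+\sum_i\big(F_i(\theta_i)-\min F_i\big)=o(n).\tag{22}$$

If $b>0$, each $F_i$ grows quadratically and has at most two minimizers. Then $\theta$ is within $o(\sqrt n)$ of one of at most $2^n$ points determined by $\theta^*$. If $b=0$, then $r(\theta)=o(n)$, and $\theta$ is within $o(\sqrt n)$ of a coordinate subspace of dimension at most $m/2$.

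In both cases, $\theta$ is close to one of at most $2^n$ affine subspaces that have dimension at most $m/2$ and are independent of $e$. Condition on $X$ and $\theta^*$. For small $\varepsilon$, the probability that a given such subspace contains a point with $\mathcal L\le\varepsilon n$ is at most $(C\varepsilon/\sigma^2)^{m/4}$. A union bound contradicts $\mathcal L(\theta)=o(n)$ in Eqn. (22). □
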